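# Superposition in Time-Domain Stochastic Network Calculus: What the n-th Packet of an Aggregate Sees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-domain stochastic arrival curve makes a promise to each packet number, and aggregation renumbers the packets. This paper asks when the promise survives, for linear arrival curves. For a flow with stationary inter-arrival times, we bound the virtual backlog at every fixed time, and at every packet number of its aggregate with any independent traffic. The bound is the exact worst case for every convex bounding function specified in whole packets. For $N$ independent stationary flows, we prove a superposition property with the ordinary convolution of the tails and a correction factor of optimal degree $N-1$. Neither assumption can be dropped, so the superposition property and the time-space mappings stated in the literature fail in general. In particular, if any $\kappa<N$ of $N$ equal-rate Poisson flows are independent, the $n$-th packet can find a queue of $(N/(2\kappa\theta)+o(1))\ln n$ packets, with high probability along a sequence of values of $n$. Here $\theta$ is the M/D/1 decay rate, and the constant is optimal.

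## I. Introduction

Stochastic network calculus derives probabilistic delay and backlog guarantees from bounds on traffic and service [3]. Its *space-domain* models bound the traffic seen at each time $t$. The *time-domain* models of Xie and Jiang [1] bound the delay seen by each packet number $n$. Their central traffic model is the virtual-system-delay (v.s.d) stochastic arrival curve, the counterpart of the space-domain virtual-backlog-centric (v.b.c) curve.

A traffic model should have the *superposition property*: an aggregate of conforming flows should conform. This is easy in the space-domain, because all flows share one clock. They do not share a packet counter. The $n$-th packet of an aggregate meets each constituent flow at a random time and a random packet number, and both depend on that flow.

The approach of [1, Theorem 8] is to map each flow to the space-domain, add, and map back. The mappings are [1, Theorem 2], and they reappear with modified bounding functions as [2, Theorem 3]. For deterministic constraints, the two domains are related by a duality [5], and Jiang [4] proved time-domain superposition directly. The stochastic argument in [1], however, takes an implication between a constraint at *all* times and a constraint at *all* packets, and applies it to one time and one packet.

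This paper determines how unfavorable the $n$-th packet of an aggregate can be. We consider linear arrival curves, with a bound $H(v)$ on the probability that a packet finds at least $v$ packets in a virtual queue.

1. Without stationarity, one periodic cross flow can destroy every v.s.d guarantee (Theorem 1).

2. With stationary inter-arrival times, the queue at any fixed time holds $y\ge2$ or more packets with probability at most
$$\min_{y/2\le v\le y-1}\frac{y}{y-v}H(v).$$
The same holds at the $n$-th packet of an aggregate with arbitrary independent traffic. For convex $H$, this bound, capped at one, is attained (Theorem 2).

3. Independent stationary flows have the superposition property, with multiplexing gain (Theorem 3). For $N$ flows with $H(v)=\beta^v$, the worst-case tail of the aggregate is $\Theta(y^{2N-2}\beta^y)$. The min-plus convolution used in [1] decays only as $\beta^{y/N}$.

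4. Without full independence, superposition fails for Poisson flows, even if every proper subfamily is independent. For equal rates, we find the exact logarithmic growth under each degree of independence (Theorem 4).

Sec. II fixes notation and reviews related results. Sec. III studies the mapping from the time-domain to the space-domain. Sec. IV treats superposition and leftover service, and Sec. V concludes.

## II. Notation and Background

### A. Notation

Packets have unit length. Packet $p^n$ of a flow arrives at time $a(n)$, where $0=a(0)\le a(1)\le\cdots$ and $a(n)\to\infty$. Let $\mathcal A(t)=\sup\{n:a(n)\le t\}$ and $\mathcal A(s,t)=\mathcal A(t)-\mathcal A(s)$. We write $[x]^+=\max\{x,0\}$ and $[x]_1=\min\{x,1\}$.

Following [1], a flow has a v.s.d curve $\lambda$ with bounding function $h$ if, for all $n,x\ge0$,
$$P\Big\{\max_{0\le m\le n}\{\lambda(n-m)-[a(n)-a(m)]\}>x\Big\}\le h(x).$$
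It has a v.b.c curve $\alpha$ with bounding function $f$ if, for all $t,x\ge0$,
$$P\Big\{\sup_{0\le s\le t}[\mathcal A(s,t)-\alpha(t-s)]>x\Big\}\le f(x).$$
Throughout, bounding functions are non-increasing and tend to zero.

Fix a rate $r>0$ and set
$$W(n)=\max_{0\le m\le n}\{n-m-r[a(n)-a(m)]\},\qquad Q(n)=\lceil W(n)\rceil. \tag{1}$$
Then $Q(n)$ is the number of packets that $p^n$ finds in a virtual single server queue with service time $1/r$. The Lindley recursion reads
$$W(n+1)=\big[W(n)+1-r[a(n+1)-a(n)]\big]^+. \tag{2}$$

**Definition 1 (v.s.d Curve in Whole Packets).** We write $a\sim\langle r,H\rangle$ if $P\{Q(n)\ge v\}\le H(v)$ for all integers $n\ge0$ and $v\ge1$. Between integers, the bounding function $H$ is interpolated linearly.

This is the v.s.d curve $\lambda(n)=n/r$ with $h(x)=H(\lfloor rx\rfloor+1)$. Conversely, that curve with any $h$ gives $H(v)=h((v-1)/r)$.

A *state* of a flow is a pair $(k,t)$ with $a(k)\le t\le a(k+1)$. Its virtual backlog and queue length are
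$$B(k,t)=\Big[\max_{0\le m\le k}\{k-m+1-r[t-a(m)]\}\Big]^+,\qquad L(k,t)=\lceil B(k,t)\rceil. \tag{3}$$
Equivalently, $B(k,t)=[W(k)+1-r(t-a(k))]^+$. As $t$ runs from $a(k)$ to $a(k+1)$, $L(k,t)$ decreases from $Q(k)+1$ to $Q(k+1)$.

Put $L(t)=L(\mathcal A(t),t)$. If $P\{L(t)\ge y\}\le F(y)$ for all $t$ and all integers $y\ge1$, the flow has the v.b.c curve $rt$ with $f(x)=F(\lfloor x\rfloor+1)$.

### B. Preliminaries

A flow is *stationary* if its inter-arrival times form a strictly stationary sequence. Ergodicity is not assumed.

Extend such a flow to all $n\in\mathbb Z$. Define $\hat W,\hat Q,\hat B,\hat L$ by (1) and (3), with suprema that include negative $m$. These dominate $W,Q,B,L$. As in Loynes [6], $W(n)$ has the law of $\max_{-n\le m\le0}\{-m+ra(m)\}$, which increases to $\hat W(0)$. Hence $a\sim\langle r,H\rangle$ holds if and only if $P\{\hat Q(0)\ge v\}\le H(v)$ for all integers $v\ge1$. In that case $\hat W$ is finite and stationary, and satisfies (2). By definition,
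$$i'-i\le \hat W(i')+r[a(i')-a(i)]\qquad(i\le i'). \tag{4}$$

We use the mass transport principle (see [7]) in its simplest form. If $M(m,k)\ge0$ for $m,k\in\mathbb Z^s$, and $EM(m,k)$ depends only on $k-m$, then
$$E\sum_kM(0,k)=E\sum_mM(m,0). \tag{5}$$

As in [1], the *aggregate* of flows $a_1,\dots,a_N$ has one packet $p^0$ at time $0$, followed by the packets $p^1,p^2,\dots$ of all the flows in order of arrival. If flow $i$ is measured at rate $r_i$, the aggregate is measured at rate $r=\sum_ir_i$. Quantities without a subscript refer to the aggregate.

An *$n$-state* is a tuple $(k_1,\dots,k_N,t)$ with $k_i\ge0$ and $\sum_ik_i=n$, such that each $(k_i,t)$ is a state of flow $i$.

**Lemma 1.** For every $n$, some $n$-state satisfies $Q(n)+1\le\sum_iL_i(k_i,t)$.

*Proof.* Let $t=a(n)$, and let $k_i$ count the packets of flow $i$ among $p^1,\dots,p^n$. This is an $n$-state. Fix $m\le n$. Let $c_i$ count the packets of flow $i$ among $p^m,\dots,p^n$, with $p^0$ assigned to flow 1. They arrive in $[a(m),t]$, so (3) gives $B_i(k_i,t)\ge c_i-r_i[t-a(m)]$. Summing over $i$ and maximizing over $m$ yields $\sum_iB_i(k_i,t)\ge W(n)+1$. Rounding up completes the proof. ∎

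### C. Related Results

Palm calculus relates packet averages to time averages and describes the typical packet of a stationary superposition [8]. Inequalities between the two averages are known under aging assumptions [9]. Such results concern averages, whereas the v.b.c and v.s.d models require a bound at each $t$ and each $n$.

The closest bound of the latter kind that we know is due to Kaplan [10]. It bounds the expected number of points in an interval, uniformly in the distance of the interval from a typical point. Theorem 2 is in the same spirit. Theorem 4 is in the spirit of [11], where limited independence is shown to permit very irregular random walks.

## III. Mapping Between the Two Domains

### A. General Flows

A burst can be unlikely at every packet number and yet certain at a given time, or at a given packet number of an aggregate.

**Theorem 1 (Failure Without Stationarity).** Suppose $H(v)>0$ for all $v$. There is a flow $a_1\sim\langle1,H\rangle$ such that:

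1. $a_1$ has no finite v.b.c curve;
2. its aggregate with the deterministic flow $a_2(n)=n$ has no unbounded v.s.d curve.

*Proof.* We build $a_1$ in stages $j=1,2,\dots$. Stage $j$ starts with an empty queue at a deterministic integer time $t_j$, where $t_1=1$. Let $K=\lceil j/H(j)\rceil$, and let $U$ be uniform on $\{1,\dots,K\}$. The stage consists of:

- $U$ single packets at times $t_j+1,\dots,t_j+U$;
- a batch of $j$ packets, at time $t_j+K+1$ if $j$ is odd, and at time $t_j+2K-U+3/2$ if $j$ is even;
- $K-U$ single packets at unit spacing, starting at time $t_j+2K+j+1$.

Put $t_{j+1}=t_j+3K+j+1$. Each stage has a deterministic number of packets. Single packets have $Q_1=0$, and batch packets have $Q_1<j$. A given packet number of stage $j$ falls in the batch with probability at most $j/K\le H(j)$. Hence $a_1\sim\langle1,H\rangle$.

For odd $j$, the batch arrives at a deterministic time. This forces $f(x)\ge1$ for $x<j-\alpha(1)$.

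For even $j$, the number of aggregate packets before the batch is a constant plus $U+(t_j+2K-U+1)$, which is deterministic. Thus $a(n)=a(n-j+1)$ surely for some fixed $n$. This forces $h(x)\ge1$ for $x<\lambda(j-1)$.

Letting $j\to\infty$ proves both parts. ∎

### B. Cuts

The following notion covers both ways of inspecting a flow that appear in Theorem 1.

**Definition 2 (Cut).** A cut $\mathcal C$ is a sequence $(J_k)_{k\ge0}$ of possibly empty closed intervals in $[0,\infty)$ such that
$$t\in J_k,\quad t'\in J_{k'},\quad k<k'\quad\Longrightarrow\quad t'\le t.$$
We write $(k,t)\in\mathcal C$ if $t\in J_k$. Let $L(\mathcal C)$ be the supremum of $L(k,t)$ over the states in $\mathcal C$, or $0$ if there are none.

**Example 1.** A fixed time $t$ is the cut with $J_k=\{t\}$ for all $k$. A fixed packet number $n$ is the cut with $J_n=[0,\infty)$ and all other intervals empty.

**Example 2.** For a deterministic flow $b$, let $\mathcal C_{b,n}$ be the cut with $J_k=[b(n-k),b(n-k+1)]$ for $k\le n$, and $J_k=\emptyset$ for $k>n$.

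Let $S$ be a proper subset of $N$ flows, and let $b$ be a realization of the aggregate of the others. Then every $n$-state satisfies
$$\Big(\sum_{i\in S}k_i,\ t\Big)\in\mathcal C_{b,n}. \tag{6}$$
Indeed, put $m=\sum_{i\notin S}k_i$. Not counting $p^0$, at least $m$ packets of $b$ arrive by time $t$, and at most $m$ arrive strictly earlier. So $b(m)\le t\le b(m+1)$.

### C. Stationary Flows

Define $F(1)=1$ and, for integers $y\ge2$,
$$F(y)=\Big[\min_{y/2\le v\le y-1}\frac{y}{y-v}H(v)\Big]_1, \tag{7}$$
where $v$ ranges over real numbers.

**Theorem 2 (Exact Mapping).** Let $y\ge2$ be an integer.

1. If $a\sim\langle r,H\rangle$ is stationary, then $P\{L(\mathcal C)\ge y\}\le F(y)$ for every cut $\mathcal C$. In particular, the flow has the v.b.c curve $rt$ with $f(x)=F(\lfloor x\rfloor+1)$.
2. If $H$ is convex, then for every sufficiently large $t$, some stationary flow $a\sim\langle r,H\rangle$ has $P\{L(t)\ge y\}=F(y)$.

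*Proof.* (1) We show that, for integers $w\ge1$ and $1\le v\le y-1$,
$$P\{L(\mathcal C)\ge y\}\le H(w)+cH(v),\qquad c=\max\Big\{1,\frac{w}{y-v}\Big\}. \tag{8}$$

A *run* is a maximal interval of indices on which $\hat Q\ge v$. If a state has $\hat L(k,t)\ge y$, then $\hat Q(k)\ge y-1\ge v$, so $k$ lies in a run. Call $i$ an *origin* of a run if $\hat Q(i)<w$ and there is a state $(k,t)$ with $k$ in the run,
$$\hat L(k,t)\ge y\qquad\text{and}\qquad(k-i,\ t-a(i))\in\mathcal C.$$
If $L(\mathcal C)\ge y$, then either $\hat Q(0)\ge w$ or $0$ is an origin.

Consider a finite run that starts at $n_0+1$, and write its length as $y-v+\ell$. We have $\hat W(n_0)\le v-1$, and $\hat W>0$ on the run. By (2), a state with $k$ in the run and $\hat L(k,t)\ge y$ satisfies
$$y-1<\hat B(k,t)\le v+(k-n_0)-r[t-a(n_0)].$$
Therefore
$$0\le r[t-a(n_0)]<(k-n_0)-(y-v)+1\le\ell+1.$$
So if the run has an origin, then $\ell\ge0$. Moreover, any two such states $(k,t)$ and $(k',t')$ satisfy $|k-k'|\le\ell$ and $r|t-t'|<\ell+1$.

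Let $i<i'$ be origins of the run, with states $(k,t)$ and $(k',t')$. Suppose $i'-i>\ell$. Then $k'-i'<k-i$, and the cut property gives $t-a(i)\le t'-a(i')$. By (4),
$$i'-i\le w-1+r(t'-t)<w+\ell.$$
The inequality $i'-i<w+\ell$ also holds if $i'-i\le\ell$. Hence the run has at most $w+\ell\le c(y-v+\ell)$ origins.

Let each origin of a finite run spread one unit of mass evenly over that run. Each index of the run receives at most $c$.

The set $\{n:\hat Q(n)<v\}$ is stationary, so it is almost surely either empty or unbounded in both directions. Let $I$ be the event that it is empty. Outside $I$ all runs are finite, and (5) gives
$$P\{0\text{ is an origin},\ I^c\}\le cP\{\hat Q(0)\ge v,\ I^c\}.$$
Since $c\ge1$ and $I\subset\{\hat Q(0)\ge v\}$, this proves (8).

For an integer $v\ge y/2$, taking $w=v$ in (8) gives $yH(v)/(y-v)$. For odd $y$, taking $v=(y+1)/2$ and $w=(y-1)/2$ gives $2H(y/2)$. Between consecutive integers, $H(v)/(y-v)$ is monotone. So the minimum in (7) occurs at one of the points just covered.

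(2) Rescale time so that $r=1$. We first find $\sigma\ge0$ and $z\ge y$ such that
$$\sigma(2z-y)=F(y),\qquad \sigma[z-v]^+\le H(v)\quad(v=1,2,\dots). \tag{9}$$
Let $F_0$ be the minimum in (7) before capping. It suffices to satisfy (9) with $F_0$ in place of $F(y)$, since $\sigma$ can then be reduced.

The function $D(v)=H(v)-F_0(y-v)/y$ is convex. It is non-negative on $[y/2,y-1]$, where it has a zero, and on $[y,\infty)$. If $D\ge0$ at all positive integers, take $z=y$ and $\sigma=F_0/y$.

Otherwise $D(v_0)<0$ for some $v_0<y/2$. Then $F_0>0$, and $D$ has positive right slope at $y/2$. Its zero in $[y/2,y-1]$ must be $y/2$, so $F_0=2H(y/2)$. Let $-\sigma$ be the right slope of $H$ at $y/2$. Then $\sigma<F_0/y$, and $\sigma>0$ because $H$ is convex and tends to zero. The corresponding tangent is $\sigma(z-v)$ with $z=y/2+F_0/(2\sigma)>y$. This gives (9).

For an integer $\ell\ge0$ and $t>y+3\ell$, define a periodic flow $\Pi_\ell$ with period $t-\ell$. Each period has $\ell$ single packets at unit spacing, followed one time unit later by a batch of $y+\ell$ packets. Choose $p^0$ uniformly among these $y+2\ell$ packets. The flow is stationary, and for integers $v\ge1$,
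$$P\{\hat Q(0)\ge v\}=\frac{[y+\ell-v]^+}{y+2\ell}.$$
If $p^0$ arrives $j\in\{0,\dots,\ell\}$ time units before the batch of its period, the following batch arrives at time $t-\ell+j$. Hence $L(t)=y+j\ge y$ in every case.

Let $\xi$ take values in $\{\lfloor z-y\rfloor,\lceil z-y\rceil\}$ and have mean $z-y$. Use $\Pi_\ell$ with probability $\sigma(y+2\ell)P\{\xi=\ell\}$. By (9), these probabilities sum to $F(y)$. With the remaining probability use $a(n)=n$, for which $\hat Q=0$ and $L\le1$.

The mixture is stationary and has $P\{L(t)\ge y\}=F(y)$. For integers $v\ge1$,
$$P\{\hat Q(0)\ge v\}=\sigma E[y+\xi-v]^+=\sigma[z-v]^+\le H(v).\qquad∎$$

In $\Pi_\ell$, the quantity $L(t)$ equals the supremum in the v.b.c definition. So for convex $H$, the function $f$ in part 1 cannot be lowered at any $x\ge1$.

**Example 3.** If $H(v)=2^{-v}$, then $F(y)=2y\,2^{-y}$. The mapping of [1, Theorem 2] would give $2^{-y}$, so it fails by an unbounded factor even for stationary flows.

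**Example 4.** If $H(v)=v^{-\eta}$, then $F(y)/H(y)$ converges. The limit is $(1+\eta)^{1+\eta}/\eta^\eta$ for $\eta\ge1$, and $2^{1+\eta}$ for $0<\eta\le1$.

## IV. Basic Properties

Throughout this section $N\ge2$.

### A. Superposition of Independent Flows

The constituent queues are dependent at the $n$-th aggregate packet, even when the flows are independent. The next lemma limits the cost of this dependence.

**Lemma 2.** Consider $N$ independent stationary flows with finite $\hat W_i$, and put $Z=\sum_i\hat Q_i(0)$. For all integers $n\ge0$ and $w\ge1$,
$$P\Big\{\text{some $n$-state has }\sum_iL_i(k_i,t)\ge w+N\Big\}\le7^Nw^{N-1}P\{Z\ge w\}.$$

*Proof.* We may replace $L_i$ by $\hat L_i$. Let $\pi_i$ be the mass function of $\hat Q_i(0)$.

For $l\ge1$, the *cell* $(k,l)$ of flow $i$ is the set of times $t$ such that $(k,t)$ is a state with $\hat L_i(k,t)=l$. Two times in one cell differ by less than $1/r_i$. The cell is non-empty only if $\hat Q_i(k+1)\le l\le\hat Q_i(k)+1$. Since $\hat Q_i(k+1)\le\hat Q_i(k)+1$, this event has probability
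$$P\{\hat Q_i(k)\ge l-1\}-P\{\hat Q_i(k+1)\ge l+1\}=\pi_i(l-1)+\pi_i(l). \tag{10}$$

Fix a non-zero vector $\mathbf l=(l_1,\dots,l_N)$ of non-negative integers. Put $S=\{i:l_i\ge1\}$ and $s=|S|$. Let $E_{\mathbf l}$ be the event that all $\hat Q_i(0)<w$ and some $n$-state has $\hat L_i(k_i,t)=l_i$ for all $i$.

Condition on the flows outside $S$. Let $\mathcal C$ be the cut in (6) if $s<N$, and the cut of the fixed packet number $n$ if $s=N$. For $m,k\in\mathbb Z^S$, let $M(m,k)$ be the indicator that both of the following hold:

- $\hat Q_i(m_i)<w$ for all $i\in S$;
- there is a $\tau$ with $\big(\sum_{i\in S}(k_i-m_i),\tau\big)\in\mathcal C$ such that $a_i(m_i)+\tau$ lies in the cell $(k_i,l_i)$ for all $i\in S$.

By independence the flows can be shifted separately, so $EM(m,k)$ depends only on $k-m$. On $E_{\mathbf l}$ we have $\sum_kM(0,k)\ge1$.

To bound $\sum_mM(m,0)$, take any finite set of vectors $m$ with $M(m,0)=1$, each with a witness $\tau$. Choose $m^*$ with the least coordinate sum and, among these, the least witness $\tau^*$. Every other $m$ has $\tau\ge\tau^*$, by the cut property if its sum is larger and by our choice otherwise.

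The times $a_i(m_i)+\tau$ and $a_i(m_i^*)+\tau^*$ share a cell, so $r_i[a_i(m_i)-a_i(m_i^*)]<1$. By (4), $m_i-m_i^*\le w-1$. The integers $u_i=w-1-(m_i-m_i^*)$ therefore satisfy
$$u_i\ge0,\qquad\sum_{i\in S}u_i\le s(w-1).$$
There are $\binom{sw}{s}\le(ew)^s$ such vectors. If $s=N$, the sum equals $N(w-1)$, and the count is $\binom{Nw-1}{N-1}=\binom{Nw}{N}/w$. In both cases $\sum_mM(m,0)\le e^sw^{N-1}$.

This sum vanishes unless all cells $(0,l_i)$, $i\in S$, are non-empty. By (5) and (10),
$$P(E_{\mathbf l})\le e^sw^{N-1}\prod_{i\in S}[\pi_i(l_i-1)+\pi_i(l_i)].$$
Expand the product into $2^s$ terms. Summed over all $\mathbf l$ with support $S$ and $\sum_il_i\ge w+N$, each term is at most $P\{Z\ge w\}$. Summing over non-empty $S$ gives
$$[(1+2e)^N-1]\,w^{N-1}P\{Z\ge w\}.$$
Finally, add $P\{\max_i\hat Q_i(0)\ge w\}\le P\{Z\ge w\}$ and use $1+2e<7$. ∎

Let $F_i$ be obtained from $H_i$ by (7). Let $H^*(v)=P\{Y_1+\dots+Y_N\ge v\}$, where the $Y_i$ are independent non-negative integer variables with $P\{Y_i\ge v\}=[H_i(v)]_1$ for integers $v\ge1$.

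**Theorem 3 (Superposition Property).** Let $a_i\sim\langle r_i,H_i\rangle$, $i=1,\dots,N$, be independent stationary flows, and measure their aggregate at rate $\sum_ir_i$.

1. For all $n$ and all integers $y_i\ge2$,
$$P\Big\{Q(n)\ge\sum_iy_i-N\Big\}\le\sum_iF_i(y_i).$$
2. For all $n$ and all integers $v,y$ with $1\le v\le y-N$,
$$P\{Q(n)\ge y\}\le(28N)^N\Big(\frac{y}{y-v}\Big)^{N-1}H^*(v).$$
3. If $H_i(v)=\beta^v$ for all $i$, with $0<\beta<1$, the supremum of $P\{Q(n)\ge y\}$ over all such flows and all $n$ is $\Theta(y^{2N-2}\beta^y)$ as $y\to\infty$. The implied constants depend only on $N$ and $\beta$. In particular, the exponent $N-1$ in part 2 cannot be lowered.

*Proof.* (1) Take the $n$-state of Lemma 1 and condition on all flows except $i$. By (6) and Theorem 2, $P\{L_i(k_i,t)\ge y_i\}\le F_i(y_i)$. If none of these $N$ events occurs, then $Q(n)\le\sum_iy_i-N-1$.

(2) We apply Lemma 2 on a coarser scale. Let $d=\lfloor(y-v+2N)/(3N)\rfloor$. Then
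$$d\ge1,\qquad 3Nd-2N\le y-v\le4Nd.$$
Keep every $d$-th packet of each flow, so that $a_i'(k)=a_i(dk)$, and measure $a_i'$ at rate $r_i/d$. These flows are independent and stationary. Since $\hat W_i'(0)\le\hat W_i(0)/d$, the sum $Z'=\sum_i\hat Q_i'(0)$ satisfies
$$dZ'\le Z+N(d-1). \tag{11}$$

A state $(k,t)$ of $a_i$ gives the state $(\lfloor k/d\rfloor,t)$ of $a_i'$. An interval of integers containing exactly $c$ multiples of $d$ has at most $dc+d-1$ elements. So (3) gives
$$L_i(k,t)\le dL_i'(\lfloor k/d\rfloor,t)+d-1.$$
If $Q(n)\ge y$, Lemma 1 therefore yields an $n'$-state of the new flows with $\sum_iL_i'\ge w+N$, where
$$w=\Big\lceil\frac{y+1-N(d-1)}{d}\Big\rceil-N.$$
Here $n'=\sum_i\lfloor k_i/d\rfloor$ is one of the $N$ integers in $(n/d-N,n/d]$.

We have $dw-N(d-1)\ge y+1+2N-3Nd>v$. Hence $w\ge1$, and by (11), $Z'\ge w$ implies $Z\ge v$. Also $w\le y/d\le4Ny/(y-v)$. Applying Lemma 2 to each $n'$ gives
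$$P\{Q(n)\ge y\}\le N\,7^N\Big(\frac{4Ny}{y-v}\Big)^{N-1}P\{Z\ge v\}.$$
Since $P\{Z\ge v\}\le H^*(v)$, part 2 follows.

(3) Here $H^*(v)=\Theta(v^{N-1}\beta^v)$. Part 2 with $v=y-N$ gives the upper bound.

For the lower bound, let $\xi_1,\dots,\xi_N$ be independent, with $P\{\xi_i=j\}=j(1-\beta)^2\beta^{j-1}$ for $j\ge1$. Flow $i$ sends batches of the fixed size $\zeta_i=\min\{\xi_i,y+1\}$, with the common period $(y+1)/\min_jr_j$. Its packet $p^0$ is chosen uniformly within a batch, independently of the other flows. The flows are stationary, and
$$P\{\hat Q_i(0)\ge v\}=E[1-v/\zeta_i]^+\le E[1-v/\xi_i]^+=\beta^v.$$

If $\sum_i\xi_i=y+1$, then after time $0$ the aggregate consists of batches of $y+1$ packets. The last packet of each has $Q\ge y$. Averaging over $n$ and applying Fatou's lemma, we obtain for $y\ge N$
$$\sup_nP\{Q(n)\ge y\}\ge\frac{P\{\sum_i\xi_i=y+1\}}{y+1}=\frac{(1-\beta)^{2N}}{y+1}\binom{y+N}{2N-1}\beta^{y+1-N}.$$
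This has order $y^{2N-2}\beta^y$. ∎

Both upper bounds are uniform in $n$ and can be made to tend to zero, so the aggregate has a v.s.d curve. No extra rate and no integrability of the $H_i$ is needed.

**Example 5.** Suppose the flows of Theorem 3 satisfy $Q_i\le\nu_i$ surely, with integers $\nu_i$. Then $F_i(\nu_i+2)=0$, and part 1 gives $Q(n)\le\sum_i\nu_i+N-1$. This agrees with the deterministic bound of [4, Theorem 2].

### B. Superposition of Dependent Flows

Consider $N$ Poisson flows of intensity $\mu$, each measured at rate $r_0>\mu$. Let $\theta>0$ solve
$$\mu(e^\theta-1)=r_0\theta. \tag{12}$$
Each flow is stationary, and Kingman's bound [12] gives $P\{W_i(n)>x\}\le e^{-\theta x}$. If the flows are independent, their aggregate is Poisson and obeys the same bound at rate $Nr_0$.

To treat dependent flows, we first show that a sum of Poisson variables can be steered into a sparse set without any proper subfamily being affected.

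**Lemma 3.** Let $\psi$ be a Poisson mass function. Let $G\subset\mathbb Z$ meet every interval of $\Lambda$ consecutive integers, and put $\delta=2\Lambda\max\psi$. There are variables $X_1,\dots,X_N$ with law $\psi$, any $N-1$ of them independent, such that
$$P\Big\{\sum_iX_i\in G\Big\}\ge\frac{1-\delta}{1+2^N\delta}.$$

*Proof.* Put $\Phi(s)=\max\{s'\in G:s'\le s\}-s$, so that $|\Phi|\le\Lambda$. The function $\varphi(s)=1+\Phi(s)-\Phi(s-1)$ is non-negative and vanishes outside $G$.

Let $g(x)=\varphi(x_1+\dots+x_N)$, and let $E_i$ average coordinate $i$ with respect to $\psi$. Summation by parts and the unimodality of $\psi$ give
$$|E_ig-1|\le\Lambda\sum_{j\in\mathbb Z}|\psi(j)-\psi(j+1)|=\delta.$$
The same bound holds after averaging any non-empty set of coordinates.

Let $g^*=\prod_i(\mathrm{Id}-E_i)g$, the top term of the Hoeffding decomposition of $g$. Expanding the product gives $g^*\ge g-1-2^N\delta$. Thus
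$$\rho:=1+\frac{g^*}{1+2^N\delta}\ \ge\ \frac{g}{1+2^N\delta}\ \ge\ 0,$$
and $E_i\rho=1$ for every $i$. The law with density $\rho$ relative to the product law therefore has the required marginals. The probability bound follows because $g$ vanishes unless $\sum_ix_i\in G$, and has mean at least $1-\delta$ under the product law. ∎

**Theorem 4 (Dependent Poisson Flows).** Let $1\le\kappa\le N-1$ and $c=N/(2\kappa\theta)$. Consider $N$ Poisson flows of intensity $\mu$, any $\kappa$ of which are independent. Measure their aggregate at rate $Nr_0$.

1. For every such joint law and every $\epsilon>0$, we have $P\{Q(n)>(c+\epsilon)\ln n\}\to0$.
2. For some such joint law and some deterministic sequence $n_j\to\infty$, we have $Q(n_j)/\ln n_j\to c$ in probability.

*Proof.* (1) For a set $S$ of $\kappa$ flows, let
$$V_S(t)=\sup_{0\le s\le t}\sum_{i\in S}[\mathcal A_i(s,t)-r_0(t-s)].$$
These flows sum to a Poisson process. By (12) and the maximal inequality for its exponential martingale, $P\{V_S(t)>x\}\le e^{-\theta x}$.

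We have $V_S(t)\le V_S(\lceil t\rceil)+\kappa r_0$. Averaging over the sets $S$ also gives
$$W(n)\le\frac N\kappa\max_SV_S(a(n)).$$
By Chebyshev's inequality applied to each flow, $|a(n)-n/(N\mu)|\le\sqrt n\ln n$ with probability tending to one. Take a union bound over $S$ and the $O(\sqrt n\ln n)$ relevant integer times, with $x=(1/2+\epsilon')\theta^{-1}\ln n$ and $\epsilon'>0$ small. This proves part 1.

(2) Fix $\epsilon\in(0,1)$. For each large $n$, we construct a joint law such that, as $n\to\infty$,
$$P\{W(n)\ge(1-\epsilon)c\ln n-1\}\to1. \tag{13}$$
The traffic after time $t_0=n/(2N\mu)$ supplies simultaneous bursts. The traffic before $t_0$ steers packet $n$ into one of them.

*Traffic after $t_0$.* By (12), $\mu e^\theta>r_0$. Divide $(t_0,\infty)$ into slots of length $\Delta$, where
$$(\mu e^\theta-r_0)\Delta=\frac{1-\epsilon}{2\kappa\theta}\ln n.$$
Call a flow *heavy* in a slot if it has at least $\mu e^\theta\Delta$ packets there. By Stirling's formula and (12), this has probability
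$$\omega=\exp\{-(1+o(1))\mu\Delta(\theta e^\theta-e^\theta+1)\}=n^{-(1-\epsilon)/(2\kappa)+o(1)}.$$

Let $q$ be a power of two in $[1/\omega,2/\omega)$. For large $n$ we have $q\ge N$. Since $1/q\le\omega$, the Poisson law on a slot is a mixture $q^{-1}P_0+(1-q^{-1})P_1$ of probability laws, where $P_0$ is the law conditioned on being heavy.

Independently for each slot, draw a uniform polynomial of degree less than $\kappa$ over the field with $q$ elements. Its values at $N$ fixed distinct points label the flows. As in Joffe [13], any $\kappa$ labels are independent and uniform. Given the labels, draw the flows independently, from $P_0$ for label zero and from $P_1$ otherwise. Any $\kappa$ flows are then independent Poisson processes after $t_0$.

Call a slot *full* if all its labels vanish. This has probability $q^{-\kappa}=n^{-(1-\epsilon)/2+o(1)}$. The last packet of a full slot has
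$$W\ge N\mu e^\theta\Delta-1-Nr_0\Delta=(1-\epsilon)c\ln n-1.$$

Rank the aggregate packets after $t_0$ as $1,2,\dots$. Let $\Gamma$ be the set of ranks of the last packets of full slots. With probability tending to one, the first $n$ slots have the following properties:

- every $\lceil n^{1/2-\epsilon/3}\rceil$ consecutive slots include a full one;
- no slot contains more than $\ln^2n$ packets;
- together they contain at least $n$ packets.

The first fails with probability at most $n\exp(-n^{\epsilon/6+o(1)})$. The other two follow from Poisson tail bounds for the individual flows. When all three hold and $n$ is large, $\Gamma$ meets every interval of $\Lambda=\lceil n^{1/2-\epsilon/4}\rceil$ consecutive integers in $[1,n]$.

*Traffic before $t_0$.* Condition on all traffic after $t_0$. If the three properties hold, draw the packet counts $X_i$ in $(0,t_0]$ from Lemma 3, with mean $n/(2N)$ and
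$$G=\{s:n-s\in\Gamma\}\cup(\mathbb Z\setminus[0,n-1]).$$
Otherwise draw independent Poisson counts of that mean. Place the packets independently and uniformly in $(0,t_0]$.

Since $\kappa\le N-1$, the early parts of any $\kappa$ flows are independent Poisson processes, whatever the later traffic is. Hence any $\kappa$ entire flows are independent Poisson processes.

Here $\max\psi=O(n^{-1/2})$, so $\delta\to0$. Also $\sum_iX_i<n$ with probability tending to one. With probability tending to one, therefore, $n-\sum_iX_i\in\Gamma$, which means that $p^n$ is the last packet of a full slot. This proves (13).

*One law for a sequence of packets.* Start with $T_1=0$. Suppose the flows have been defined up to a deterministic time $T_j$, with $A_j$ packets in $(0,T_j]$ in total. Put $\epsilon_j=1/(j+1)$. Choose $n_j\ge j$ so large that $P\{A_j>n_j/2\}\le\epsilon_j$, and that the construction with $\epsilon=\epsilon_j$ fails with probability at most $\epsilon_j$ for every target in $[n_j/2,n_j]$.

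Given the past, run the construction from time $T_j$ with target $n_j-A_j$. If $A_j>n_j/2$, use independent flows instead. Then choose $T_{j+1}\ge T_j+1$ with $P\{a(n_j)>T_{j+1}\}\le\epsilon_j$, and discard the traffic after $T_{j+1}$.

At each stage, any $\kappa$ flows continue as independent Poisson processes given the past. So the resulting law is admissible, and
$$P\{W(n_j)\ge(1-\epsilon_j)c\ln(n_j/2)-1\}\ge1-3\epsilon_j.$$
Together with part 1, this proves part 2. ∎

The aggregate in part 2 does not have the v.s.d curve $n/(Nr_0)$ for any bounding function. Yet a union bound over the flows shows that it has the v.b.c curve $Nr_0t$ with $f(x)=Ne^{-\theta x/N}$. Thus the mapping from the space-domain to the time-domain also fails in general.

### C. Leftover Service Characterization

The leftover service result in [1] assumes deterministically constrained cross traffic. At a constant-rate server, Theorem 2 lets the usual busy-period argument handle stochastic cross traffic.

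**Corollary 1 (Leftover Service).** Two independent flows share a work-conserving FIFO server with service time $1/R$. Flow 1 is arbitrary, and $a_2\sim\langle r_2,H_2\rangle$ is stationary with $r_2<R$. Put $\gamma(n)=n/(R-r_2)+1/R$. For all $n$ and $x\ge0$, the departure times of flow 1 satisfy
$$P\Big\{d_1(n)-\max_{0\le m\le n}[a_1(m)+\gamma(n-m)]>x\Big\}\le F_2(\lfloor Rx\rfloor+1).$$

*Proof.* Let $t=a_1(n)$, and let $s\le t$ be the start of the busy period that serves this packet. Let $m$ be the first packet of flow 1 in that period, so $s\le a_1(m)$. Flow 2 has at most $L_2(t)+r_2(t-s)$ packets in $[s,t]$. Hence
$$\begin{aligned}d_1(n)&\le s+\frac{n-m+1+L_2(t)+r_2(t-s)}{R}\\&=\Big(1-\frac{r_2}R\Big)[s+\gamma(n-m)]+\frac{r_2}R[t+\gamma(0)]+\frac{L_2(t)}R.\end{aligned}$$
Both square brackets are at most the maximum in the statement. Condition on flow 1 and apply Theorem 2 at time $t$. ∎

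### D. Discussion

The two assumptions of Theorem 3 are separately needed. The flows in Theorem 1 are independent, and those in Theorem 4 are each stationary. The coupling in Theorem 4 makes early packet counts depend on later traffic, and we do not claim that it is jointly stationary. Both counterexamples concern individual packet numbers, as the v.s.d definition does. They do not contradict results on long-run averages.

The extremal flows in Theorems 2 and 3 are mixtures of periodic flows, chosen for each level $y$. The lower bound in Theorem 3 also uses the convention $a_i(0)=0$ for all flows. The constant $(28N)^N$ has not been optimized, so part 1 of that theorem may be the better bound at moderate levels.

## V. Conclusion

For linear arrival curves, a guarantee made to each packet number survives aggregation when the flows are independent and have stationary inter-arrival times. The tails then combine by ordinary convolution, up to a factor of optimal degree $N-1$. For one stationary flow with a convex bounding function, (7) is the exact cost of passing from packet numbers to clock time. Without stationarity the guarantee can vanish entirely, and without full independence even Poisson flows can give prescribed packets a logarithmically growing queue. Exact mappings for nonlinear arrival curves are not addressed here.
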